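# The Cost of Certifying a Nearest Neighbor by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Elimination by the triangle inequality can find a nearest neighbor among $n$ random points with an average number of distance calculations that stays bounded as $n\to\infty$. This paper determines how the best such bound grows with the dimension $d$. Let the sample and the query be independent with a common density. In Euclidean space, every algorithm that certifies its answer by the triangle inequality, and compares the query only with the sample and with $o(n)$ other points, has asymptotic average cost $\Omega(d^{\nu}\kappa^d)$, where $\kappa=1.2601\ldots$ and $\nu=0.2105\ldots$. For doubling distributions of bounded support, an algorithm with $O(n)$ preprocessing achieves $O(d^{\nu}\kappa^d)$ in every $d$-dimensional normed space. Under the same assumptions, elimination by a fixed basis alone has optimal order $d^{1/4}2^{d/2}$ in Euclidean space, and no larger order for any other norm. Matching bounds are also obtained when an auxiliary sample is available.**

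***Index Terms*—Average complexity, dissimilarity spaces, lower bounds, nearest-neighbor search, rearrangement inequalities.**

## I. Introduction

When distances are expensive, a nearest-neighbor search can avoid most of them by combining stored distances with the triangle inequality. Vidal [2] observed that his algorithm AESA, which works in this way, needs a roughly constant number of distance calculations as the sample grows. Faragó, Linder, and Lugosi [1] proved such a statement for a related algorithm. Given a basis of $k$ points at level $(\alpha,\beta)$ and a regular $d$-dimensional distribution, its asymptotic average cost is at most $k+(\alpha/\beta)^{2d}$. They also showed that every finite-dimensional normed space has such bases.

Both terms of this bound depend on the norm and on the basis, and a better level requires more base points. This raises a question: *how small can the constant be made, by any basis or by any other use of the triangle inequality, and for which norm is it largest?*

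Later work has addressed neighboring questions. Krauthgamer and Lee [3] relate the cost of approximate black-box search to the doubling dimension, with unspecified constants in the exponent. Volnyansky and Pestov [4] prove linear lower bounds for pivot tables when $d$ grows faster than $\log n$. Recent average-case results concern other structures, such as k-d trees [5] and search graphs [6]. Closest to this paper is Hetland [7], who identifies the least cost of an individual range query with the domination number of an elimination graph, and proposes its probabilistic analysis as a further direction. We know of no earlier determination of the exponential rate of the optimal constant, even in Euclidean space.

We determine it up to an absolute factor. Throughout, $n\to\infty$ with $d$ fixed, and the sample and the query are independent with a common density. Upper bounds also assume a doubling distribution of bounded support. If the query may be compared only with the sample and with $o(n)$ other points, the optimal Euclidean constant has order
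$$d^{\,0.2105\ldots}\,(1.2601\ldots)^d,$$
where the base is the positive root of $3\kappa^4+4\kappa^3-6\kappa^2-4\kappa-1$. No norm is harder by more than an absolute factor. If only a fixed basis is used for elimination, as in [1], the optimal Euclidean order is the exponentially larger $d^{1/4}2^{d/2}$.

The comparison between norms comes from Riesz's rearrangement inequality. Rearrangement has been used in related ways for restricted Minkowski sums [8] and for intersections of random balls [9].

Section II defines certification and gives the algorithm. Section III contains the upper and lower bounds. Section IV discusses their scope.

## II. The Algorithm

Let $\rho(x,y)=\|x-y\|$ for a norm on $\mathcal R^d$. We seek the nearest neighbor of a query $X$ among the *sample points* $X_1,\dots,X_n$, and write $R$ for its distance from $X$.

Fix $\lambda\ge1$. The *reference points* are $X_1,\dots,X_{n'}$, where $n'=\lfloor\lambda^dn\rfloor$. Those with index above $n$ are auxiliary and are not candidates for the answer. The usual problem is the case $\lambda=1$. During preprocessing, an algorithm may also choose *base points* anywhere in $\mathcal R^d$. To *measure* a reference or base point $p$ is to compute $\rho(X,p)$, and the cost of a search is the number of points measured.

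*Definition 1:* An algorithm is *certifying* if its output is a nearest sample point under every metric on the query, reference, and base points that agrees with $\rho$ on the measured pairs and on all pairs not containing $X$.

The rule for choosing what to measure is unrestricted. AESA, its linear-space version [10], and the algorithm of [1] with $\alpha=1$ are certifying. So is every algorithm that sees the query only through measurements and is correct in all metric spaces.

The following lemma is essentially Hetland's [7]. A proof is included in Appendix A.

*Lemma 1:* Suppose that $X$ is not a reference or base point, and that a certifying algorithm stops after measuring the set $Q$. Then for each sample point $x$ other than the output there is a $p\in Q$ with $|\rho(x,p)-\rho(X,p)|\ge R$.

For base points $z_1,\dots,z_k$, put
$$\Delta_j(x,y)=\rho(x,z_j)-\rho(y,z_j),\qquad \gamma(x,y)=\max_{j\le k}|\Delta_j(x,y)|.$$
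The next result, proved in Appendix B, refines [1, Theorem 1]. It provides an estimate of distance that uses only $d$ of the base points.

*Theorem 1:* For every bounded $H\subset\mathcal R^d$ and $0<\beta<1$, there are base points $z_1,\dots,z_k$, with $k\ge d$, and a $k\times d$ matrix $A$ such that both $\gamma(x,y)$ and
$$g(x,y)=\max_{j\le k}\Big|\sum_{i=1}^dA_{ji}\Delta_i(x,y)\Big|$$
lie between $\beta\rho(x,y)$ and $\rho(x,y)$ for all $x,y\in H$.

The algorithm uses such a basis, a real parameter $s>0$, and an integer $m$.

*Algorithm 1:* **Preprocessing.** Store $\rho(X_i,z_j)$ for $i\le n'$ and $j\le k$. This takes $O(n)$ distance calculations and storage.

**Nearest neighbor searching**

STEP 1: Measure $z_1,\dots,z_d$, and compute $g_i=g(X,X_i)$ for $i\le n'$. Let $t_0=\min_{i\le n}g_i$, and let $t_1$ be the $m$th smallest of $g_1,\dots,g_{n'}$.

STEP 2: Measure the sample points with $g_i\le t_0/\beta$ and the reference points with $g_i\le\max(st_0,t_1)/\beta$. Call this set $Q$. Let $\hat R$ be the least distance from $X$ to a sample point in $Q$.

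STEP 3: Delete each sample point $x$ for which $\gamma(x,p)>\rho(X,p)+\hat R$ for some $p\in Q$.

STEP 4: Measure the remaining sample points and return the nearest one.

The table has the same form as in [1], but most base points are never measured. They serve only to bound distances between reference points.

*Theorem 2:* Algorithm 1 is certifying, whatever the base points and $A$ may be.

*Proof:* In any metric consistent with the table and the measurements, a deleted point $x$ satisfies
$$\rho(X,x)\ge\rho(x,p)-\rho(X,p)\ge\gamma(x,p)-\rho(X,p)>\hat R.$$
Thus it is farther away than a measured sample point. □

## III. Probabilistic Analysis

Let $X,X_1,\dots,X_{n'}$ be independent, with a common distribution $\mu$ having a density $f$. Base points may depend on the reference points but are independent of $X$. Let $F_n$ be the cost of the search. The upper bounds need the following assumption.

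*Condition 1:* The support $H$ of $\mu$ is bounded, and there is an $L$ such that $\mu(B(x,2t))\le L\mu(B(x,t))$ for $\mu$-almost every $x$ and all $t>0$.

For example, this holds if $H$ is a convex body on which $f$ lies between two positive constants.

For $\lambda\ge0$, let $\kappa_\lambda$ be the unique root $\kappa>1$ of
$$\sqrt{\kappa^2-1}+\frac\lambda2\Big(\kappa-\frac1\kappa\Big)=1, \tag{1}$$
and put
$$\nu_\lambda=\Big(2\kappa_\lambda^2+\lambda(\kappa_\lambda+\kappa_\lambda^{-1})\sqrt{\kappa_\lambda^2-1}\Big)^{-1},\qquad M_\lambda=d^{\nu_\lambda}\kappa_\lambda^d.$$
Then $M_0=d^{1/4}2^{d/2}$, $\kappa_1=1.2601\ldots$, and $\nu_1=0.2105\ldots$. The rate $\kappa_\lambda$ decreases to $1$ as $\lambda\to\infty$.

Below, $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change from line to line. In particular, they do not depend on $d$, the norm, or $\mu$. We write $\asymp$ for equality up to such constants.

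*Theorem 3:* Let $\lambda\ge1$. For every norm on $\mathcal R^d$ and every $\mu$ satisfying Condition 1, the basis and parameters of Algorithm 1 can be chosen, independently of $n$, so that
$$\limsup_{n\to\infty}E(F_n)\le CM_\lambda.$$

*Theorem 4:* Let $\lambda\ge1$. For the Euclidean norm and every density, every certifying algorithm with $o(n)$ base points satisfies
$$\liminf_{n\to\infty}E(F_n)\ge cM_\lambda.$$

Now consider elimination by a fixed basis $z_1,\dots,z_k$ that depends neither on $n$ nor on the sample. Put
$$G_n=k+\#\{i\le n:\gamma(X,X_i)\le R\}.$$
The algorithm of [1] with $\alpha=1$ costs at least $G_n$. Measuring the basis and then scanning the sample in increasing order of $\gamma$, until $\gamma$ exceeds the best distance found, costs at most $G_n$. This is the stopping rule of [11].

*Theorem 5:* For every norm and every $\mu$ satisfying Condition 1, some fixed basis has $\limsup E(G_n)\le CM_0$. For the Euclidean norm and every density, every fixed basis has $\liminf E(G_n)\ge cM_0$. Here $c$ and $C$ are absolute constants.

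Theorem 5 is proved in Appendix E.

*Remark:* In Euclidean space, the gradients of the distances to a basis at level $(1,\beta)$, taken at an interior point of $H$, determine $2k$ caps of height $1-\beta$ that cover the sphere. Hence $k\ge(1-\beta^2)^{-d/2+o(d)}$. In particular, the values $k=d+1$, $\beta=1/2$ of [1, Example 1] are unavailable for large $d$. Optimizing the bound $k+\beta^{-2d}$ gives the exponential rate $1.618\ldots$.

The idea behind Theorems 3 and 4 is as follows. Take $R$ as the unit of length, and measure the $r^d$ nearest reference points. Most of them lie at distance about $s=r/\lambda$. One of them eliminates a sample point at distance $r$ when the two are more than $s+1$ apart. In Euclidean space this has probability about $d^{-1/2}(h/r)^d$, where $h$ is the altitude onto the side $s$ of the triangle with sides $r,s,s+1$. Elimination therefore takes over when $h^d\approx\sqrt d$, and (1) is the equation $h=1$.

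To make this precise, set
$$M=M_\lambda,\qquad r=M^{1/d},\qquad s=r/\lambda,$$
so that $\lambda^ds^d=r^d=M$. For $u>0$ let
$$w(u)=1-\frac{r^2-1}{2u},\qquad h(u)^2=r^2-w(u)_+^2.$$
As $d\to\infty$,
$$w(s)\to w_*:=\sqrt{\kappa_\lambda^2-1}\in(0,1),\qquad h(s)^d\sim\sqrt d. \tag{2}$$
Indeed, for large $d$, $h(s)^2=r^2-(1-\frac\lambda2(r-\frac1r))^2$. This function of $r$ equals $1$ at $\kappa_\lambda$, where its derivative with respect to $\log r$ is $1/\nu_\lambda$. Moreover, $\log(r/\kappa_\lambda)=\nu_\lambda(\log d)/d$.

Let $K$ be the closed unit ball of the norm, and let $\mathrm{vol}$ be Lebesgue measure normalized by $\mathrm{vol}\,K=1$. For the Euclidean norm we write $B$ and $|\cdot|$. To *rescale* is to move the origin to $X$ and choose the unit of length so that the unit ball has Lebesgue measure $1/(nf(X))$. The following standard facts are verified in Appendix C.

*Lemma 2:*

(a) For almost every value of $X$, the rescaled sample and reference points converge in total variation on bounded sets to processes $\Pi\subset\Pi'$. Here $\Pi$ and $\Pi'\setminus\Pi$ are independent Poisson processes with mean measures $\mathrm{vol}$ and $(\lambda^d-1)\mathrm{vol}$.

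(b) A set of $o(n)$ base points misses any given bounded set after rescaling, with probability tending to $1$.

(c) Assume Condition 1, and fix $m$ and $\theta$. The number of reference points within $\theta$ times the distance from $X$ to its $m$th nearest sample point is uniformly integrable in $n$.

The geometry is contained in two further lemmas, proved in Appendix D. For an arbitrary norm, define
$$U(x)=\{p\in sK:\|x-p\|>s+1\},\qquad\varphi_K(x)=\mathrm{vol}\,U(x).$$

*Lemma 3:* For every norm, $\displaystyle\int_{3K}e^{-\lambda^d\varphi_K(x)}\,d\mathrm{vol}(x)\le CM$.

For the Euclidean norm, define
$$D(p)=\{x\in rB:\ \big||x-p|-|p|\big|\ge1\}.$$

*Lemma 4:* There are $b>0$ and $q<1$, depending only on $\lambda$, such that the following hold for large $d$.

(a) Let $0<|p|\le2s$ and $y=(|p|/s)^d$. Then $\mathrm{vol}\,D(p)\le a(y)$, where $a(y)=Cy^{-1/2}$ for $y\le1$ and $a(y)=Cy^{-b}$ for $y>1$.

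(b) There are at most $C^d$ subsets of $rB$, each of volume at most $q^d$, such that every $D(p)$ with $|p|\ge2s$ is contained in one of them.

*Proof of Theorem 3:* Use $s$ as above and $m=\lceil3M\rceil$. Place the origin at $X$. Let $p_0$ be the nearest sample point, and let $S$ be the distance to the $m$th nearest reference point. Let $Q_0$ consist of $p_0$ and the reference points in $\max(sR,S)K$.

By Theorem 1, $\beta R\le t_0\le R$ and $\beta S\le t_1\le S$. Consequently $Q\supset Q_0$ and $\hat R=R$. It also follows that $F_n\le d+Z_\beta$, where $Z_\beta$ is the sum of the numbers of

- sample points in $\beta^{-2}RK$;
- reference points in $\beta^{-2}\max(sR,S)K$;
- sample points $x$ with $\beta\|x-p\|\le\|p\|+R$ for all $p\in Q_0$.

Call points of the third kind *survivors*. Taking $p=p_0$ shows that they lie in $(1+2/\beta)RK$. Thus $Z_\beta$ is scale invariant and depends only on the points within a fixed multiple of $\max(R,S)$. By Lemma 2(a) and (c), its expectation converges to its expectation in the Poisson model.

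In that model, $Z_\beta$ decreases to $Z_1$ as $\beta\uparrow1$. By dominated convergence, we can fix $\beta<1$ with $EZ_\beta\le EZ_1+1$. It remains to prove that $EZ_1\le CM$.

In the Poisson model, $R^d$ is exponential with mean $1$. Given $p_0$, the rest of $\Pi$ is Poisson outside $RK$, and $\Pi'\setminus\Pi$ is unaffected. The first two counts in $Z_1$ therefore have total expectation at most $m+M+2$.

To count survivors, put $\bar R=\max(R,1)$, so that $E\bar R^d\le2$. The expected number of sample points in $r\bar RK$ is at most $1+2M$.

The number of reference points in $sK$ is Poisson with mean $M$. It exceeds $m$ with probability at most $e^{(e-1)M-3M}\le e^{-M}$. All survivors lie in $3RK$, so by the Cauchy–Schwarz inequality this event contributes at most $C3^de^{-M/2}\le C$.

Outside this event, $Q_0$ contains $\Pi'\cap s\bar RK$. If the point $\bar Rx$ survives, then $\bar R\,U(x)$ contains no reference point, since any such point $p$ would satisfy
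$$\|\bar Rx-p\|>(s+1)\bar R\ge\|p\|+R.$$
Given $p_0$, the number of other reference points in $\bar R\,U(x)$ is Poisson, with mean at least
$$\bar R^d\big(\lambda^d\varphi_K(x)-\mathrm{vol}(U(x)\cap K)\big)\ge\lambda^d\varphi_K(x)-1.$$
Since $s\le r$, these points are conditionally independent of the sample points outside $r\bar RK$. Hence the expected number of survivors not yet counted is at most
$$E(\bar R^d)\int_{3K}e^{1-\lambda^d\varphi_K(x)}\,d\mathrm{vol}(x).$$
This is at most $CM$ by Lemma 3. □

*Proof of Theorem 4:* For $n\ge2$, Lemma 1 shows that at least one measurement is needed. We may therefore assume that $d$ is large. Rescale, and let $N(p)$ be the number of sample points in $D(p)$. We first work in the Poisson model.

If $V$ is Poisson with mean $a$ and $J\ge1$ is an integer, then $(V+1-J)_+\le\min\{V,\binom VJ\}$, and so
$$E(V+1-J)_+\le\min\{a,a^J/J!\}.$$
In the variable $y=(|p|/s)^d$, the intensity of $\Pi'$ is $M\,dy$. The Mecke formula [12] and Lemma 4(a) now give
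$$E\sum_{p\in\Pi'\cap2sB}(N(p)-J)_+\le M\int_0^\infty\min\{a(y),a(y)^J/J!\}\,dy. \tag{3}$$
The added $1$ in $V+1$ allows for $p$ itself being counted in $N(p)$.

The integral in (3) does not depend on $d$, and it tends to zero as $J\to\infty$. On $(0,1]$ this follows by dominated convergence. On $(1,\infty)$ the integral is at most $C^J/(J!(bJ-1))$ once $bJ>1$.

By Lemma 4(b), the probability that $N(p)>J$ for some $p\in\mathcal R^d$ with $|p|\ge2s$ is at most $C^dq^{Jd}$. Fix $J$, depending only on $\lambda$, so that $Cq^J<1$ and the integral in (3) is at most $1/80$. For large $d$, each of the following events then has probability at least $19/20$:

1. $rB$ contains at least $M/2+1$ sample points;
2. the sum in (3) is at most $M/4$;
3. $N(p)\le J$ whenever $|p|\ge2s$.

The event $R\ge1$ has probability $1/e$, so all four events occur together with probability greater than $0.21$. They depend only on the points in a bounded set. By Lemma 2(a) and (b), for large $n$ they hold for the actual configuration, with no base point in $2sB$, with probability at least $1/5$.

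On this event, let $Q$ be the set measured by the algorithm. By Lemma 1, the sets $D(p)$, $p\in Q$, cover all but at most one of the sample points in $rB$. Therefore
$$\frac M2\le\sum_{p\in Q}N(p)\le J|Q|+\sum_{p\in Q}(N(p)-J)_+\le J|Q|+\frac M4.$$
Thus $\liminf E(F_n)\ge M/(20J)$. □

## IV. Conclusion

For the distributions considered here, the best constant attainable with the triangle inequality has been determined up to an absolute factor in Euclidean space. Up to such a factor, this is also the worst case among norms. Allowing measured sample points to eliminate one another lowers the exponential rate from $\sqrt2$ to $1.2601\ldots$, and linear storage suffices for this. An auxiliary sample lowers the rate further, according to (1).

The exponential cost is the price of certification. If the query is trusted to belong to $H$, and $\beta$ is close to $1$, the nearest neighbor is among the $O(1)$ sample points, on average, with $g_i\le t_0/\beta$. Then $d+O(1)$ measurements suffice. In contrast, Theorem 4 applies even to an algorithm that is told the position of the query and has only to prove its answer.

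The limit $n\to\infty$ is taken with $d$ fixed, side computations are not counted, and the number of table columns in Algorithm 1 can be much larger than $M_\lambda$. The lower bound does not cover $\Theta(n)$ base points placed after inspecting the sample. It does apply to AESA, but whether AESA's own selection rule attains it remains open.

## Appendix A

*Proof of Lemma 1:* Suppose that the assertion fails for $x$. Then $x\notin Q$. Choose $0<t<R$ with $|\rho(x,p)-\rho(X,p)|<t$ for all $p\in Q$. Define $\tau(x)=t$, and $\tau(p)=\rho(X,p)$ for $p\in Q$. On $Q\cup\{x\}$,
$$|\tau(u)-\tau(v)|\le\rho(u,v)\le\tau(u)+\tau(v).$$
For pairs in $Q$ this is the triangle inequality. For pairs containing $x$ it follows from the choice of $t$ and from $t<\rho(X,x)$.

Hence the distances
$$\rho'(X,y)=\min_{u\in Q\cup\{x\}}\{\tau(u)+\rho(u,y)\}$$
extend $\tau$ and, together with the unchanged distances between other points, form a metric. We have $\rho'(X,x)=t$. Every other sample point $y$ has
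$$\rho'(X,y)\ge\min\{t+\rho(x,y),\rho(X,y)\}>t.$$
So $x$ is the unique nearest sample point under $\rho'$, contradicting Definition 1. □

## Appendix B

*Proof of Theorem 1:* A norm is differentiable almost everywhere. At a unit vector $u$ of differentiability, its gradient $\ell_u$ has dual norm $1$ and satisfies $\ell_u(u)=1$. Call such functionals *gradients*.

Given gradients $\ell_j=\ell_{u_j}$, put $z_j=-tu_j$. The subgradients of $\rho(\cdot,z_j)$ at $x$ are those of the norm at $u_j+x/t$. As $t\to\infty$, they converge to $\ell_j$ uniformly on $H$ [13, Corollary 24.5.1]. The subgradient inequalities at $x$ and at $y$ show that, for any $\eta>0$ and all large $t$,
$$|\Delta_j(x,y)-\ell_j(x-y)|\le\eta\|x-y\|,\qquad x,y\in H. \tag{4}$$

Now take the $u_j$ to form an $\epsilon$-net of the unit sphere. Then
$$(1-\epsilon)\|v\|\le\max_j|\ell_j(v)|\le\|v\|.$$
Order them so that $\ell_1,\dots,\ell_d$ are independent, and define $A$ by $\ell_j=\sum_iA_{ji}\ell_i$. By (4), for large $t$ both $\gamma/\rho$ and $g/\rho$ lie in $[1-2\epsilon,1+\epsilon]$. Also $\gamma\le\rho$ by the triangle inequality. Divide $A$ by $1+\epsilon$, with $\epsilon$ chosen so that $(1-2\epsilon)/(1+\epsilon)\ge\beta$. □

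## Appendix C

*Proof of Lemma 2:* (a) On a set of $\mu$-measure $\delta$, an independent sample differs in total variation by at most $\delta$ from the Poisson process with the same mean measure. At a Lebesgue point with $f(X)>0$, the rescaled mean measures converge in total variation on bounded sets. Apply this to the sample and to the auxiliary points separately.

(b) Restrict to the event $\epsilon\le f(X)\le1/\epsilon$. A given base point lies in $uK$ after rescaling, and this event occurs, with probability at most $u^d/(n\epsilon^2)$. Sum over the base points, let $n\to\infty$, and then let $\epsilon\to0$.

(c) Given $X$, the variables $V_i=\mu(B(X,\rho(X,X_i)))$ are independent and uniform on $[0,1]$. Let $V_{(m)}$ be the $m$th smallest of the first $n$. By Condition 1, every counted point has $V_i\le L'V_{(m)}$, where $L'$ depends only on $L$ and $\theta$. With $y=j/(3L'\lambda^d)$, the count exceeds $j$ with probability at most
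$$\Pr\{V_{(m)}>y/n\}+\Pr\{\#\{i\le n':V_i\le L'y/n\}>j\}.$$
By Chernoff's bound, both terms decay exponentially in $j$, uniformly in $n$. □

## Appendix D

We use two estimates for caps. If $\xi$ is uniform in $B$ or on its boundary, then
$$\Pr\{\xi_1\ge t\}\asymp d^{-1/2}(1-t^2)^{d/2}, \tag{5}$$
uniformly for $t$ in a compact subinterval of $(0,1)$. This follows by integrating the marginal density. Also, for $0\le t<r$,
$$\mathrm{vol}\{x\in rB:|x_1|\ge t\}\le(r^2-t^2)^{d/2}, \tag{6}$$
because each of the two caps lies in a half-ball of radius $\sqrt{r^2-t^2}$.

*Proof of Lemma 3:* For bounded $d$, the integral is at most $3^d\le CM$, so assume that $d$ is large.

Riesz's inequality [14, Theorem 3.7] states that $\iint I_{\Omega_1}(x)I_{\Omega_2}(p)I_{\Omega_3}(x-p)\,dp\,dx$ does not decrease when three sets of finite measure are replaced by centered Euclidean balls of the same measures. Scale $K$ to have the same Lebesgue measure as $B$. Since
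$$\varphi_K(x)=s^d-\mathrm{vol}\{p\in sK:x-p\in(s+1)K\},$$
it follows that
$$\int_\Omega\varphi_K\,d\mathrm{vol}\ge\int_{vB}\varphi_B\,d\mathrm{vol}\qquad\text{whenever }\mathrm{vol}\,\Omega=v^d. \tag{7}$$
This holds for every value of $s>0$.

Take $\Omega=\{x\in3K:\lambda^d\varphi_K(x)\le t\}$, and suppose that $v\ge r$. Of course $v\le3$. By (7),
$$t\ge M\Pr\{|\xi-p|>s+1\}, \tag{8}$$
where $\xi$ and $p$ are independent and uniform in $vB$ and $sB$.

Put $\psi(u)=(2s+1-u^2)/(2us)$. By (2), we can fix $v_1>\kappa_\lambda$ such that, for large $d$, the values of $\psi$ on $[r,v_1]$ lie in a fixed compact subinterval of $(0,1)$. Let $v'=\min(v,v_1)$.

With probability at least $(1-1/e)^2$, we have $|\xi|\ge(1-1/d)v'$ and $|p|\ge(1-1/d)s$. The angle between $\xi$ and $-p$ is independent of their lengths. If these length bounds hold and its cosine is at least $\psi(v')+C/d$, the law of cosines gives $|\xi-p|>s+1$. Hence (5) and (8) yield
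$$t\ge cMd^{-1/2}(1-\psi(v')^2)^{d/2}. \tag{9}$$

On $[r,v_1]$ we have $\psi'=-1/s-\psi/u\le-c$. Also $\log(v'/r)\ge c\log(v/r)$, since $v\le3$. Therefore
$$1-\psi(v')^2\ge(1-\psi(r)^2)(v/r)^c=\frac{h(s)^2}{r^2}(v/r)^c.$$
By (2) and (9), $t\ge c(v^d/M)^c$. Including the case $v<r$, we conclude that $\mathrm{vol}\,\Omega\le CM(1+t)^C$. The integral in the lemma is thus at most
$$\int_0^\infty e^{-t}\,CM(1+t)^C\,dt\le CM.\qquad\square$$

*Proof of Lemma 4:* Let $u=|p|$ and $x\in rB$. If $|x-p|\ge u+1$, squaring gives $-\langle x,p/u\rangle\ge w(u)$. If $|x-p|\le u-1$, then $\langle x,p/u\rangle\ge1\ge w(u)$. Thus
$$D(p)\subset\{x\in rB:|\langle x,p/u\rangle|\ge w(u)\}. \tag{10}$$

(a) The function $h$ is constant where $w<0$. Where $w>0$,
$$-\frac{d\log h}{d\log u}=\frac{w(1-w)}{h^2}.$$
For $u\le s$ this is at most $1/4$, since $h(u)\ge h(s)\ge1$. On $[s,2s]$ it is at least some $b>0$, by (2) and the identity $w(2s)=(1+w(s))/2$. Consequently, $h(u)^d\le C\sqrt d\,y^{-1/4}$ for $u\le s$, and $h(u)^d\le C\sqrt d\,y^{-b}$ for $s\le u\le2s$.

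Define $u_0$ by $w(u_0)=w(s)/2$. Then $u_0\le(1-c)s$. For $u_0\le u\le2s$, (5) and (10) give $\mathrm{vol}\,D(p)\le Cd^{-1/2}h(u)^d$, which suffices. For $u<u_0$, (6) and (10) give $\mathrm{vol}\,D(p)\le h(u)^d$. This also suffices, because $\sqrt d\le Cy^{-1/4}$ in that range.

(b) Fix $w_*<w_1<(1+w_*)/2$, and choose $\epsilon\in(0,1)$ so that $w(2s)-r\epsilon\ge w_1$ for large $d$. The sphere has an $\epsilon$-net of at most $(3/\epsilon)^d$ points. By (10), each $D(p)$ with $|p|\ge2s$ lies in $\{x\in rB:|\langle x,v\rangle|\ge w_1\}$ for some net point $v$. By (6), this set has volume at most $(r^2-w_1^2)^{d/2}$. Finally,
$$r^2-w_1^2\to\kappa_\lambda^2-w_1^2<\kappa_\lambda^2-w_*^2=1.\qquad\square$$

## Appendix E

*Proof of Theorem 5:* Here $M=M_0$ and $r=M^{1/d}$, so that $(r^2-1)^{d/2}\sim\sqrt d$. We use Lemma 2 without auxiliary points.

*Lower bound.* We may assume that $d$ is large. Given $X$, the rescaled base points recede to infinity in fixed directions. By (10), each $D(z_j)$ eventually lies in a fixed double cap of $rB$ cut at distance $1-1/d$ from the origin. By (5), this double cap has volume at most $C$.

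On the event $R\ge1$, all sample points in $rB\setminus B$ outside these $k$ double caps have $\gamma<1\le R$. In the Poisson model their number is independent of that event and has mean at least $M-1-Ck$. Fatou's lemma gives
$$\liminf E(G_n)\ge k+e^{-1}(M-1-Ck)_+\ge cM.$$

*Upper bound.* We construct at most $CM$ gradients for which
$$P=\{x:|\ell_j(x)|\le1\text{ for all }j\}$$
satisfies $P\subset2dK$ and $\mathrm{vol}\,P\le CM$.

Start with $d$ gradients whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, every gradient is a combination of these with coefficients in $[-2,2]$. Hence $P\subset2dK$. This is enough for bounded $d$, so assume that $d$ is large.

Suppose that the current polytope has $\mathrm{vol}\,P=v^d>M$. Let $\xi$ be uniform in $P$, and let $\zeta$ be uniform in $B$. Let $\sigma$ be the cone probability measure on $\partial K$. In polar coordinates,
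$$\frac{\varphi_K(x)}{d\,s^{d-1}}=\int_{\partial K}\int_0^sI_{\{\|(s-t)u-x\|>s+1\}}(1-t/s)^{d-1}\,dt\,d\sigma(u).$$
The indicator vanishes for $t\ge\|x\|$. As $s\to\infty$, the right side therefore converges, boundedly on bounded sets, to $\int(-\ell_u(x)-1)_+\,d\sigma(u)$. Passing to this limit in (7), with $\Omega=P$, shows that some gradient $\ell$ satisfies
$$E(\ell(\xi)-1)_+\ge E(v\zeta_1-1)_+. \tag{11}$$
This limiting form of (7) is closely related to the Orlicz projection inequality [15].

Let $\delta=\Pr\{\ell(\xi)>1\}$. The tail function of $\ell(\xi)$ is log-concave by Prékopa's theorem [16], and equals $1/2$ at zero. It is therefore at most $(2\delta)^t/2$ at each $t\ge1$. With $v'=\min(v,3/2)$, (5) and (11) give
$$\frac{\delta}{\log(1/(2\delta))}\ge\frac1d\Pr\{v'\zeta_1>1+1/d\}\ge cd^{-3/2}(1-v'^{-2})^{d/2}.$$
Either the logarithm is at least $d\log(5/4)$, or $2\delta\ge(4/5)^d\ge(1-v'^{-2})^{d/2}$. In both cases,
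$$\delta\ge cd^{-1/2}(1-v'^{-2})^{d/2}\ge\frac cM\,(v'/r)^{cd}.$$

Add $\ell$ to the list. This multiplies $\mathrm{vol}\,P$ by $1-2\delta$. The number of additions made while $\mathrm{vol}\,P\in(Me^j,Me^{j+1}]$ is thus at most
$$1+CM\max(e^{-cj},e^{-cd}).$$
Summing over $0\le j\le d\log(2d)$ shows that $CM$ additions bring the volume down to at most $M$.

Finally, realize the gradients by base points as in (4). Since $P\subset2dK$, the inequality $\gamma(X,x)\le R$ implies $x-X\in\theta RP$, where $\theta=(1-2d\eta)^{-1}$. Choose $\eta$ so that $\theta^d\le2$. In the Poisson model, $\theta RP$ contains on average $\theta^d\mathrm{vol}\,P$ sample points. Lemma 2(a) and (c) now give
$$\limsup E(G_n)\le k+2\,\mathrm{vol}\,P\le CM.\qquad\square$$
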